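# Longer Thompson Menus Converge More Slowly: Sharp Rates for Interactive Optimization Under Preference Uncertainty

Claude

*Autonomous unpublished manuscript*

A Thompson menu is built by drawing $M$ utility functions from the posterior and optimizing each of them. We determine how fast regret falls when such menus are offered repeatedly and the decision-maker reports her favorite item. With $J\ge4$ attributes and $M\ge2$, the worst-case expected regret after $T$ rounds is, up to logarithmic factors,
$$T^{-\gamma},\qquad \gamma=\frac1M+\Big(1-\frac1M\Big)\frac{2}{J-2}.$$
From five attributes on, every item added to the menu therefore makes the rate strictly worse. With many attributes the rate is $T^{-1/M}$. Even under the uniform prior, menus of size $M$ can need on the order of $2^M$ rounds where pairs need only polynomially many in $J$. One additional rejection test in the sampler removes the slowdown.

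## 1. Introduction

A hospital employs $J$ nurses, arranged in pairs, and both nurses in each pair have asked for the same day off. The administration can grant one request in every pair, or it can adopt a hospital-wide compromise that each nurse values at three quarters of a granted request. With $x_0$ indicating the compromise, the feasible schedules and their attributes are
$$x\in\{0,1\}^{J+1},\qquad x_0+x_{2i-1}+x_{2i}=1\quad(i\le J/2),\qquad f_j(x)=x_j+\tfrac34x_0. \tag{1}$$
The decision-maker (DM) has utility $\theta^\top f(x)$. We do not know her weights $\theta$, so we give them a uniform prior on the simplex.

Shah, Astudillo, and Frazier propose a convenient method for mixed integer linear programs (MILPs) of this kind. Draw $M$ weight vectors, solve the MILP for each, let the DM pick among the solutions, update the posterior, and repeat. They prove that the probability that a single menu contains no near-optimal design falls exponentially in $M$. They study the repeated procedure by simulation, where it performs well. How should $M$ be chosen when the procedure is repeated?

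One would expect longer menus to help, since they offer more designs and admit more answers. In (1), however, the compromise is optimal for half of the weight vectors, so it is missing from a menu with probability only $2^{-M}$. When it is present, it almost always wins. This holds even for a DM who has a better schedule available, because a schedule tailored to someone else rarely suits her. Her answer then says nothing about how she ranks the other items, and learning has to wait for a menu without the compromise.

We show that this obstruction determines the worst-case behavior of the method. The lower bounds follow the example. Most of the work goes into the matching upper bounds, which hold for every prior and every compact feasible set.

## 2. Literature Review

The closest work is that of Shah et al., whose guarantees concern a single menu. Offering several posterior samples for comparison also appears in multi-dueling bandits (Sui et al. 2017) and preferential Bayesian optimization (Siivola et al. 2021). Sui et al. give an asymptotic analysis for finitely many independent arms and leave guarantees for dependent arms as a conjecture. Wu and Liu (2016) and Novoseller et al. (2020) analyze posterior sampling with noisy pairwise feedback. To our knowledge, no earlier result gives the rate as a function of the menu size, or a finite-time bound for $M\ge3$ that is uniform over priors and feasible sets.

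A second line of work studies other rules for choosing queries. Viappiani and Boutilier (2010) show that an optimal menu is a myopically optimal query. Astudillo et al. (2023) prove an $o(1/T)$ rate for that rule with pairs on a fixed finite set, under regularity conditions, and report experiments in which larger queries help. Saha and Gopalan (2019) show that winner feedback from larger sets does not improve the optimal sample complexity in the Plackett–Luce model. For Thompson menus, we find that larger sets do harm.

Our proofs borrow several ideas. Lemmas 1 and 2 adapt the pigeonhole and symmetrization arguments of Kane et al. (2017), which Cohen-Addad et al. (2025) applied to combinatorial optimization. Their algorithms sort a sample, whereas a Thompson menu reveals one winner and is then discarded. The entropy accounting is in the spirit of Russo and Van Roy (2016). Lemma 4 is a discrete form of an inequality of Komornik (1994), and Lemma 6 adapts the polytope approximation argument of Dudley (1974) and Bronshtein and Ivanov (1975).

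Finally, Gollapudi et al. (2021, Theorem 6.4) use a safe action that hides information to prove a lower bound against adversarial responses, and Dasgupta (2004) uses points in convex position as a hard case for active learning. Our hard instances use both devices. Here the DM is truthful, and it is the sampling rule that keeps the safe design on the menu.

## 3. Problem Setup

Let $\mathbb X$ be the set of designs and let $Y=f(\mathbb X)$ be the set of their attribute vectors. We identify a design with its attributes and assume only that $Y$ is a compact subset of $[0,1]^J$. The DM's weights $\theta$ are drawn from an arbitrary prior $p$ on the probability simplex $\Theta\subset\mathbb R^J$. Write $h(\theta)=\max_{y\in Y}\theta^\top y$, and let $y(\theta)$ be any Borel selection of a maximizer.

Let $p_t$ be the posterior after $t$ rounds, with $p_0=p$. In round $t+1$ we draw $\theta_1,\dots,\theta_M$ independently from $p_t$ and show the *Thompson menu* $(y(\theta_1),\dots,y(\theta_M))$. The DM reports the position of her favorite item, taking the first in case of a tie. This is the noise-free interactive protocol of Shah et al. As they do, we measure performance by the best design shown so far:
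$$R_T=h(\theta)-\max\{\theta^\top y:\ y\text{ is shown in rounds }1,\dots,T\}.$$
The *worst-case regret* $\mathcal R(J,M,T)$ is the supremum of $\mathbb E[R_T]$ over $Y$, $p$, and the selection $y(\cdot)$. Throughout, $M\ge2$ and logarithms are natural.

## 4. Convergence Rates

We first treat problems with many attributes, then a fixed number of attributes, and finally a modified sampler. All proofs are in the appendix.

### 4.1. Many Attributes

**Theorem 1.** *There is an absolute constant $C$ such that, for every $Y$, $p$, $T\ge1$, and $\epsilon\in(0,1)$,*
$$\mathbb P(R_T>\epsilon)\le\left(\frac{CMD^2(D+\log T)}{T}\right)^{1/M},\qquad D=J\log\frac{2J}{\epsilon}.$$

Thus about $MJ^3\delta^{-M}$ rounds, up to logarithmic factors, give failure probability $\delta$. The accuracy $\epsilon$ enters only through a logarithm, but the confidence enters with exponent $M$. This exponent cannot be improved.

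**Theorem 2.** *Consider the MILP (1), with $J$ even and $8MT\le e^{J/16}$.*

1. *For some finitely supported prior, $\mathbb P(R_T\ge\frac14)\ge\frac14T^{-1/M}$.*
2. *For the uniform prior, if also $T\le2^M/3$, then $\mathbb P\big(R_T>\frac1{16\sqrt J}\big)\ge\frac18$.*

*Both claims remain true if repeated entries of a menu are replaced by other feasible designs.*

On the instance in the second claim, Theorem 1 shows that pairs bring the same probability below $1/8$ within $O(J^3\log^3J)$ rounds. Once the menu size is at least $\log J$, the two theorems match up to an absolute constant.

**Corollary 1.** *If $J$ is even, $M\ge\log J$, and $8MT\le e^{J/16}$, then $\frac1{16}T^{-1/M}\le\mathcal R(J,M,T)\le C'T^{-1/M}$ for an absolute constant $C'$.*

### 4.2. A Fixed Number of Attributes

When $J$ is fixed and $T$ grows, a DM can also escape the compromise because a design made for similar weights eventually appears. The next theorem accounts for both routes.

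**Theorem 3.** *Fix $J\ge4$ and $M\ge2$, and let $\gamma=\frac1M+(1-\frac1M)\frac2{J-2}$. There are constants $c,C>0$, depending only on $J$ and $M$, such that for all $T\ge3$,*
$$c\,T^{-\gamma}\le\mathcal R(J,M,T)\le C\,T^{-\gamma}\log^5T.$$
*The lower bound is attained by MILPs with finitely supported priors.*

For $J=4$ the exponent is $1$ at every menu size. For $J\ge5$ it is strictly decreasing in $M$. Note that it involves $J-2$, although the simplex has dimension $J-1$. The reason is that, to make progress, a sampled design need not be near-optimal for the DM. It is enough that the design reveals how she differs from a typical DM.

### 4.3. Sampling From the Unsatisfied Decision-Makers

Fix a tolerance $\epsilon$. A *filtered* Thompson menu rejects and redraws any sample $\theta_m$ for which a design shown in an earlier round has utility at least $h(\theta_m)-\epsilon$. The test uses only the optimal value that the MILP solver already returns. If all samples would be rejected, the procedure stops.

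**Theorem 4.** *There is an absolute constant $C$ such that, for every $Y$, $p$, and $\epsilon,\delta\in(0,1)$, filtered Thompson menus satisfy $\mathbb P(R_T>\epsilon)\le\delta$ whenever $T\ge CMJ^3\log^4\frac{2J}{\epsilon\delta}$.*

Algorithms based on sorting already achieve polylogarithmic dependence on the accuracy, with a smaller power of the dimension (Cohen-Addad et al. 2025). Theorem 4 shows that the factor $\delta^{-M}$ is caused entirely by sampling weights that have already been served. The price of the filter is the solver calls spent on rejected samples.

## 5. Numerical Examples

The numbers here are evaluations of our formulas, not simulations. The table gives the exponent $\gamma$ of Theorem 3.

| | $M=2$ | $M=3$ | $M=5$ | $M=10$ |
|---|---|---|---|---|
| $J=4$ | 1 | 1 | 1 | 1 |
| $J=5$ | 0.833 | 0.778 | 0.733 | 0.700 |
| $J=10$ | 0.625 | 0.500 | 0.400 | 0.325 |
| $J=100$ | 0.510 | 0.347 | 0.216 | 0.118 |

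The slowdown is visible at moderate sizes. Take (1) with 100 nurses, the uniform prior, and menus of ten schedules. Half of all DMs prefer some schedule to the compromise. By Lemma 5, with $\alpha=1/2$ and $\rho=e^{-99/8}$, at least 89% of them are never shown such a schedule in 100 rounds.

## 6. Conclusion

We determined the worst-case convergence exponent of interactive Thompson menus for every $M\ge2$ and $J\ge4$. Pairs have the best exponent, strictly so from five attributes on. Longer menus avoid the slowdown if the sampler skips weights that have already been served.

Our results assume noise-free responses. They are worst-case statements, and the instances attaining the rates depend on $T$, so longer menus can still help on a particular problem. We have not determined the optimal power of $J$ in Theorem 1 or the logarithmic factor in Theorem 3.

## References

Astudillo, R., Lin, Z. J., Bakshy, E., and Frazier, P. I. (2023). qEUBO: A decision-theoretic acquisition function for preferential Bayesian optimization. *AISTATS*.

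Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Siberian Mathematical Journal*, 16.

Cohen-Addad, V., d'Orsi, T., Gupta, A., et al. (2025). Combinatorial optimization using comparison oracles. arXiv:2511.15142.

Dasgupta, S. (2004). Analysis of a greedy active learning strategy. *NIPS*.

Dudley, R. M. (1974). Metric entropy of some classes of sets with differentiable boundaries. *Journal of Approximation Theory*, 10.

Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. (2021). Contextual recommendations and low-regret cutting-plane algorithms. arXiv:2106.04819.

Kane, D. M., Lovett, S., Moran, S., and Zhang, J. (2017). Active classification with comparison queries. *FOCS*.

Komornik, V. (1994). *Exact Controllability and Stabilization: The Multiplier Method*. Masson.

Novoseller, E., Wei, Y., Sui, Y., Yue, Y., and Burdick, J. W. (2020). Dueling posterior sampling for preference-based reinforcement learning. *UAI*.

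Russo, D. and Van Roy, B. (2016). An information-theoretic analysis of Thompson sampling. *Journal of Machine Learning Research*, 17.

Saha, A. and Gopalan, A. (2019). PAC battling bandits in the Plackett–Luce model. *ALT*.

Shah, B. A., Astudillo, R., and Frazier, P. I. Mixed integer linear programming under preference uncertainty. Manuscript.

Siivola, E., Dhaka, A. K., Andersen, M. R., González, J., García Moreno, P., and Vehtari, A. (2021). Preferential batch Bayesian optimization. *IEEE MLSP*.

Sui, Y., Zhuang, V., Burdick, J. W., and Yue, Y. (2017). Multi-dueling bandits with dependent arms. *UAI*.

Viappiani, P. and Boutilier, C. (2010). Optimal Bayesian recommendation sets and myopically optimal choice query sets. *NIPS*.

Wu, H. and Liu, X. (2016). Double Thompson sampling for dueling bandits. *NIPS*.

## Appendix

### A.1. Preliminary Lemmas

Fix $\epsilon\in(0,1)$. Let $N$ be the least positive integer with $2^N>(1+2N/\epsilon)^J$, and set
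$$\eta=\frac{\epsilon}{6N},\qquad \kappa=\frac1{1024MN^2}.$$
Partition $\Theta$ into $K\le(1+4/\eta)^J$ Borel *cells* of $\ell_1$-diameter at most $\eta$. Both $N$ and $\log K$ are $O(D)$. We use three terms.

- A design $y$ *covers* $\theta$ if $\theta^\top y\ge h(\theta)-\epsilon$.
- Given a menu, $\theta$ *rejects* an item if it values another item higher by more than $\eta$.
- Given a menu and a reference weight $\theta^\circ$, the weight $\theta$ is *resolved* if some item covers $\theta$, or if $\theta$ rejects the item that $\theta^\circ$ chooses.

**Lemma 1.** *Let $\theta_1,\dots,\theta_{2N}\in\Theta$ and $y_i=y(\theta_i)$. There is an $i>1$ such that either $y_1$ covers $\theta_i$, or $\theta_i^\top y_{j+1}>\theta_i^\top y_j+\eta$ for some $j\le i-2$.*

*Proof.* Let $v_l=y_{2l-1}-y_{2l}$ for $l\le N$. The $2^N$ subset sums of these vectors lie in a cube of side $N$. By the choice of $N$, two of them are within $\epsilon/2$ in the maximum norm. Subtracting them gives an $L\le N$ and coefficients $c_l\in\{-1,0,1\}$ with $c_L=1$ and $\|\sum_{l\le L}c_lv_l\|_\infty\le\epsilon/2$.

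Take $i=2L$ and put $d_j=\theta_i^\top(y_j-y_{j+1})$. Suppose the second alternative fails, so that $d_j\ge-\eta$ for $j\le i-2$. Then $c_ld_{2l-1}\le d_{2l-1}+d_{2l}+3\eta$ for $l<L$. Therefore
$$-\frac\epsilon2\le\sum_{l\le L}c_ld_{2l-1}\le\sum_{j<i}d_j+3N\eta=\theta_i^\top y_1-h(\theta_i)+\frac\epsilon2,$$
so $y_1$ covers $\theta_i$. ∎

**Lemma 2.** *Fix $\theta^\circ\in\Theta$ and a distribution $q$ on $\Theta$. If $\theta,\theta_1,\dots,\theta_M$ are i.i.d. from $q$, then the menu $(y(\theta_1),\dots,y(\theta_M))$ resolves $\theta$ with probability at least $\kappa$.*

*Proof.* Generate the variables as follows. Draw $n=8NM$ weights i.i.d. from $q$. Choose one index uniformly to serve as $\theta$. Choose a uniform $M$-subset of the other indices, listed in increasing order, to form the menu.

Condition on the $n$ weights. Sort the indices by decreasing utility of their designs under $\theta^\circ$, breaking ties by index, and call the first $4N$ *leading*. Call a leading index $i$ *good* if there are two other leading indices $j,k$ such that every menu whose leading indices are exactly $j$ and $k$ resolves the weight with index $i$.

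Apply Lemma 1 to any $2N$ leading indices in sorted order. In its first alternative, take $j$ to be the covering index and $k$ arbitrary. In its second, take the two consecutive indices, so that $\theta^\circ$ chooses the earlier design and weight $i$ rejects it. In both cases one of the $2N$ indices is good. Hence at least $2N$ leading indices are good.

The index serving as $\theta$ is good with probability at least $2N/n=1/(4M)$. The menu then contains its pair $j,k$ with probability
$$\frac{M(M-1)}{(n-1)(n-2)}\ge\frac1{128N^2}.$$
Given this, the menu contains a further leading index with probability at most $(M-2)\frac{4N-3}{n-3}\le\frac12$. Multiplying gives $\kappa$. ∎

Let $\mathcal F_t$ be the history after $t$ rounds. Let $B_t$ be the set of weights not covered by any design shown so far, with $B_0=\Theta$. Put $\beta_t=p_t(B_t)$ and $m_t=\mathbb E[\beta_t]$. Then $\beta_t$ is a supermartingale, $m_t$ is nonincreasing, and $m_T=\mathbb P(R_T>\epsilon)$.

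With $\phi(b)=b\log(1/b)$ and $z$ ranging over cells, define
$$H_t=\sum_z\phi(p_t(z)),\qquad \Psi_t=2\beta_t+\sum_z\phi(p_t(B_t\cap z)).$$
By Jensen's inequality,
$$0\le H_t\le\log K,\qquad m_t\le\mathbb E[\Psi_t]\le m_t\big(2+\log(K/m_t)\big). \tag{2}$$

Given $\mathcal F_t$, draw $\theta$ and $\theta^\circ$ from $p_t$, independently of each other and of the next menu. Let $r_t$ be the conditional probability that $\theta$ lies in $B_t$ and is resolved. Let $r_t'$ be the conditional probability that $\theta$ rejects the choice of $\theta^\circ$.

**Lemma 3.** *For any rule generating the menus, $\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t-r_t$ and $\mathbb E[H_{t+1}\mid\mathcal F_t]\le H_t-r_t'$.*

*Proof.* Condition on $\mathcal F_t$ and on the next menu, and let $B$ be either $\Theta$ or $B_t$. Put $b_z=p_t(B\cap z)$. Let $P$ be the law of the response under $p_t$, and let $P_z$ be its law given $B\cap z$. After response $j$, the mass $b_z$ becomes $b_zP_z(j)/P(j)$, and
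$$\sum_jP(j)\,\phi\Big(\frac{b_zP_z(j)}{P(j)}\Big)=\phi(b_z)-b_z\,\mathrm{KL}(P_z\|P).$$

If one weight in $z$ rejects item $j$, then no weight in $z$ chooses it, because the cell has diameter at most $\eta$. Let $S_z$ be the set of such items. Then $P_z(S_z)=0$, so
$$\mathrm{KL}(P_z\|P)\ge-\log(1-P(S_z))\ge P(S_z).$$
The expected decrease of $\sum_z\phi(b_z)$ is thus at least the probability that $\theta$ lies in $B$ and rejects the choice of $\theta^\circ$. Taking $B=\Theta$ proves the second claim.

For the first claim take $B=B_t$, whose total mass is unchanged in expectation. Passing from $B_t$ to $B_{t+1}$ then removes the newly covered weights. The function $2b+\phi(b)$ has derivative at least $1$ on $(0,1]$, so this lowers the potential by at least the mass removed. The expectation of that mass is the probability that $\theta$ lies in $B_t$ and is covered by the menu. Adding the two decreases and averaging over the menu gives the claim. ∎

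**Lemma 4.** *Let $m_0\ge\dots\ge m_T>0$ and $k,T\ge1$. If $\sum_{s=t}^Tm_s^{k+1}\le Am_t$ for all $t\le T$, then $m_T\le(2A/T)^{1/k}$.*

*Proof.* Let $u_t=A^{-1}\sum_{s=t}^Tm_s^{k+1}$, so that $u_t\le m_t$. For $t<T$ we have $u_t-u_{t+1}\ge u_t^{k+1}/A$. Convexity of $u\mapsto u^{-k}$ gives $u_{t+1}^{-k}-u_t^{-k}\ge k/A$, and hence $u_t\le(A/t)^{1/k}$. At $t=\lceil T/2\rceil$ this yields
$$\tfrac T2\,m_T^{k+1}\le Au_t\le A(2A/T)^{1/k}.$$
Rearranging finishes the proof. ∎

### A.2. Proofs of Theorems 1 and 4

*Proof of Theorem 1.* We may assume $m_T\ge1/T$. With conditional probability $\beta_t^{M+1}$, the weight $\theta$ and all $M$ draws lie in $B_t$. On this event they are i.i.d. from $p_t(\cdot\mid B_t)$, so Lemma 2 gives $r_t\ge\kappa\beta_t^{M+1}$. By Jensen's inequality, Lemma 3, and (2),
$$\kappa\sum_{s=t}^Tm_s^{M+1}\le\sum_{s=t}^T\mathbb E[r_s]\le m_t\big(2+\log(KT)\big). \tag{3}$$
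Apply Lemma 4 with $k=M$ and $A=(2+\log(KT))/\kappa=O(MD^2(D+\log T))$. ∎

*Proof of Theorem 4.* The filtered draws are i.i.d. from $p_t(\cdot\mid B_t)$, so now $r_t\ge\kappa\beta_t$. Suppose $m_T>\delta$, and let $\Lambda=2+\log(K/\delta)$. Lemma 3 and (2) give $\mathbb E[\Psi_{t+1}]\le(1-\kappa/\Lambda)\mathbb E[\Psi_t]$ for $t<T$. Hence $\delta<\Lambda e^{-\kappa T/\Lambda}$, which forces
$$T<\frac\Lambda\kappa\log\frac\Lambda\delta=O\Big(MJ^3\log^4\frac{2J}{\epsilon\delta}\Big).\qquad∎$$

### A.3. Proofs of Theorem 2 and Corollary 1

**Lemma 5.** *Let $y_0\in Y$, and let $A\subset\Theta$ have $p(A)=\alpha<1$. Suppose that $y_0$ is the unique optimum for almost every $\theta\notin A$, and that $p\{\theta^\top y\ge\theta^\top y_0\}\le\rho$ for every $y\in Y\setminus\{y_0\}$. Then, for every Borel set $A'$,*
$$\mathbb P\big(\theta\in A',\ R_T=h(\theta)-\theta^\top y_0\big)\ge p(A')(1-T\alpha^M)-MT\alpha\rho.$$
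*If repeated entries are replaced by other feasible designs, the same holds with $MT\rho$ as the last term.*

*Proof.* Consider an auxiliary run that uses the algorithm's random numbers, always receives the first copy of $y_0$ as its response, and halts if a menu lacks $y_0$. This run is independent of $\theta$.

Its responses are consistent with almost every weight outside $A$, so its posterior always gives $A$ mass at most $\alpha$. It therefore halts within $T$ rounds with probability at most $T\alpha^M$. It shows at most $MT\alpha$ designs other than $y_0$ in expectation, or at most $MT$ under replacement. Each of these is weakly preferred to $y_0$ by $\theta$ with probability at most $\rho$.

If the auxiliary run does not halt and no such preference occurs, the real run coincides with it, and $y_0$ is the best design shown. ∎

*Proof of Theorem 2.* Let $n=J/2$, and let $y_0$ be the compromise, whose utility is always $3/4$. We use the weaker form of Lemma 5, which allows replacement.

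For the first claim, set $\alpha=(4T)^{-1/M}$. With probability $1-\alpha$, let $\theta$ be the center of the simplex, for which every other schedule has utility $1/2$. With probability $\alpha$, let $\theta$ put weight $1/n$ on one nurse from each pair, chosen uniformly and independently. Let $A$ be the set of these latter weights.

On $A$ we have $h(\theta)=1$. Given $A$, a fixed schedule other than $y_0$ has utility distributed as $\mathrm{Bin}(n,\frac12)/n$. By Hoeffding's inequality we may take $\rho=\alpha e^{-J/16}$. Lemma 5 with $A'=A$ gives
$$\mathbb P(R_T\ge\tfrac14)\ge\alpha\big(\tfrac34-\tfrac18\big)\ge\tfrac14T^{-1/M}.$$

For the second claim, write $\theta$ as a normalized vector of independent standard exponentials. The best schedule other than $y_0$ has utility $(1+V)/2$, where $V=\sum_i|\theta_{2i-1}-\theta_{2i}|$. For two independent standard exponentials, the absolute difference and twice the minimum are again independent standard exponentials. Hence $V\sim\mathrm{Beta}(n,n)$, and $A=\{V>\frac12\}$ has mass $\alpha=\frac12$.

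A fixed schedule other than $y_0$ also has a $\mathrm{Beta}(n,n)$ utility. This is at least $3/4$ with probability
$$\mathbb P\big(\mathrm{Bin}(J-1,\tfrac34)\le n-1\big)\le e^{-(J-1)/8}\le e^{-J/16}.$$
The density of $V$ is at most $2n\binom{2n}{n}4^{-n}\le\sqrt J$, so $A'=\{V>\frac12+\frac1{8\sqrt J}\}$ has mass at least $3/8$. On $A'$ the compromise has regret greater than $1/(16\sqrt J)$. Lemma 5 bounds the required probability below by $\frac38\cdot\frac23-\frac18=\frac18$. ∎

*Proof of Corollary 1.* The lower bound follows from the first claim of Theorem 2. For the upper bound, note that $\log T\le D\le J\log(2J)(1+\log(1/\epsilon))$. Since $M\ge\max\{2,\log J\}$, the bound in Theorem 1 is $O\big((1+\log(1/\epsilon))^{3/2}T^{-1/M}\big)$ with an absolute constant. Integrate over $\epsilon\in(0,1)$. ∎

### A.4. Proof of Theorem 3

Let $\nu=(J-2)/2\ge1$. In this section, implied constants may depend on $J$ and $M$. The next two lemmas show that a menu with just one draw from $B_t$ already makes progress at a rate of order $\epsilon^{\nu}$.

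**Lemma 6.** *Fix $d\ge2$ and $R\ge1$, and let $g\in(0,1]$. Consider a family of pairs $(a,b)$ of vectors in $\mathbb R^d$ of Euclidean length at most $R$. Suppose $a^\top b'\le a^\top b+g$ for any two members $(a,b)$ and $(a',b')$. Then the family splits into $O_{d,R}(g^{-(d-1)/2})$ classes such that $a^\top b'\ge a^\top b-3g$ for any two members of the same class.*

*Proof.* The pairs with $\|a\|\le g/R$ form one valid class. Group the others by $\|a\|\in(\ell/2,\ell]$, where $\ell=R2^{-i}$. Fix a group and let $s=\sqrt{g/\ell}\le\sqrt R$.

Let $Q$ be the Minkowski sum of the unit ball and the closed convex hull of all the vectors $b$. Put $\hat a=a/\|a\|$ and $w=b+\hat a\in Q$. By hypothesis, $\max_{x\in Q}\hat a^\top x\le\hat a^\top w+2s^2$. So $w$ is within distance $2s^2=O(s)$ of the boundary of $Q$.

That boundary is the image of a sphere of radius $R+2$ under the nearest-point map, which is 1-Lipschitz. The points $w$ can therefore be split into $O(s^{-(d-1)})$ classes of diameter at most $2s$. Within a class,
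$$\hat a^\top(b-b')=(\hat a-\hat a')^\top(b-b')+\hat a'^\top(b-b')\le\tfrac14\|w-w'\|^2+2s^2\le3s^2.$$
Hence $a^\top(b-b')\le3\ell s^2=3g$. Summing the counts $O((\ell/g)^{(d-1)/2})$ over the dyadic values $\ell\le R$ finishes the proof. ∎

**Lemma 7.** *Fix $\theta^\circ\in\Theta$ and $y_2,\dots,y_M\in Y$ such that $y_2$ covers $\theta^\circ$. If $\theta,\theta'$ are i.i.d. from any distribution on $\Theta$, then the menu $(y(\theta'),y_2,\dots,y_M)$ resolves $\theta$ with probability $\Omega(\epsilon^{\nu})$.*

*Proof.* Two i.i.d. draws fall in the same one of $n$ classes with probability at least $1/n$. So it suffices to partition $\Theta$ into $O(\epsilon^{-\nu})$ classes such that $\theta$ is resolved whenever it shares a class with $\theta'$. The weights covered by one of $y_2,\dots,y_M$ form one class. The remaining weights are of two kinds.

*Weights $\theta$ such that $y(\theta)$ covers $\theta^\circ$.* Let $e=\theta^\circ/\|\theta^\circ\|$. For these weights, $e^\top y(\theta)$ lies in an interval of length $\epsilon\sqrt J$. Split them into $O(1)$ groups on which it varies by at most $\epsilon/4$.

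Let $\pi$ be the orthogonal projection onto $e^\perp$. For $\theta,\theta'$ in one group, the nonnegative number $\theta^\top(y(\theta)-y(\theta'))$ differs from $(\pi\theta)^\top(\pi y(\theta)-\pi y(\theta'))$ by at most $\epsilon/4$. So Lemma 6 applies to the pairs $(\pi\theta,\pi y(\theta))$, with $d=J-1$ and $g=\epsilon/4$. It gives $O(\epsilon^{-\nu})$ classes within which $\theta^\top(y(\theta)-y(\theta'))\le\epsilon$. Thus $y(\theta')$ covers $\theta$.

*Weights $\theta$ such that $y(\theta)$ does not cover $\theta^\circ$.* Group these by their favorite $y_m$ among $y_2,\dots,y_M$, and put $v(\theta)=y(\theta)-y_m$. Then $\theta^\top v(\theta)\in(\epsilon,1]$. Group them further by $\theta^\top v(\theta)\in(\ell,7\ell/6]$, where $\ell=\epsilon(7/6)^i$. Within a group, optimality of $y(\theta')$ gives
$$v(\theta)^\top\theta'\le v(\theta')^\top\theta'\le v(\theta)^\top\theta+\ell/6.$$

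Now let $\pi$ project onto the vectors whose coordinates sum to zero, a space that contains $\theta-\theta'$. Lemma 6 applies to the pairs $(\pi v(\theta),\pi\theta)$, with $d=J-1$ and $g=\ell/6$. Summing over $\ell$ and $m$, it gives $O(\epsilon^{-\nu})$ classes. Within each class,
$$\theta^\top v(\theta')\ge\theta'^\top v(\theta')-\ell/2>\epsilon/2>\eta.$$
So $\theta$ rejects all of $y_2,\dots,y_M$. But $\theta^\circ$ chooses one of them, because $y_2$ covers $\theta^\circ$ and $y(\theta')$ does not. Thus $\theta$ is resolved. ∎

*Proof of the upper bound.* Fix $\epsilon\in[1/T,1)$, so that $1/\kappa=O(\log^2T)$ and $\Lambda:=1+\log K=O(\log T)$. We first prove
$$\mathbb P(R_T>\epsilon)=O\big(\epsilon^{-\nu}T^{-1}\log^4T\big). \tag{4}$$
We may assume $m_T\ge1/T$. Let $\sigma_t$ be the probability that $y(\theta')$ covers $\theta$ when $\theta,\theta'$ are i.i.d. from $p_t$. Call time $t$ *settled* if $\sigma_t\ge\kappa/(2M)$.

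*Settled times.* Consider three events: $\theta\in B_t$, the first draw lies in $B_t$, and the second item covers $\theta^\circ$. Given $\mathcal F_t$ they are independent, so Lemma 7, applied with the distribution $p_t(\cdot\mid B_t)$, gives $r_t=\Omega(\beta_t^2\sigma_t\epsilon^\nu)$. By the second inequality in (3),
$$\sum_{s=t}^T\mathbb E\big[\beta_s^2\,\mathbf 1\{s\text{ settled}\}\big]=O(\epsilon^{-\nu}\log^3T)\,m_t. \tag{5}$$

*Unsettled times.* Here the menu covers $\theta$ with probability at most $M\sigma_t<\kappa/2$. Lemma 2 with $q=p_t$ then gives $r'_t\ge\kappa/2$, so by Lemma 3, $H_t$ falls by at least $\kappa/2$ in expectation.

To obtain a bound proportional to $m_t$, set $\lambda=1/\log T\in(0,1)$ and
$$G_t=\beta_t^{1-\lambda}(1+H_t)^\lambda.$$
Both $\beta_t$ and $H_t$ are supermartingales. Hölder's inequality and the bound $(1-x)^\lambda\le1-\lambda x$ give
$$\mathbb E[G_{t+1}\mid\mathcal F_t]\le G_t-\frac{\lambda\kappa}{2\Lambda}\,G_t\,\mathbf 1\{t\text{ unsettled}\}.$$
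We have $G_t\ge\beta_t^2$. Since $m_t\ge1/T$ for $t\le T$, we also have $\mathbb E[G_t]\le\Lambda^\lambda m_t^{1-\lambda}=O(m_t)$. Summing over time,
$$\sum_{s=t}^T\mathbb E\big[\beta_s^2\,\mathbf 1\{s\text{ unsettled}\}\big]=O(\log^4T)\,m_t. \tag{6}$$

Adding (5) and (6) and using Jensen's inequality gives $\sum_{s=t}^Tm_s^2=O(\epsilon^{-\nu}\log^4T)\,m_t$. Lemma 4 with $k=1$ proves (4).

By Theorem 1 and (4), $\mathbb P(R_T>\epsilon)$ is at most $O(\log^4T)$ times
$$\min\{T^{-1/M},\ \epsilon^{-\nu}T^{-1}\}\le\big(T^{-1/M}\big)^{1-1/\nu}\big(\epsilon^{-\nu}T^{-1}\big)^{1/\nu}=\frac{T^{-\gamma}}{\epsilon}.$$
Integrating over $\epsilon\in[1/T,1)$ and adding $1/T\le T^{-\gamma}$ gives $\mathbb E[R_T]=O(T^{-\gamma}\log^5T)$. ∎

*Proof of the lower bound.* Let $\alpha=(4T)^{-1/M}$ and $L=\lceil4MT\alpha\rceil=O(T^{1-1/M})$. The unit vectors orthogonal to the all-ones vector $\mathbf 1$ form a sphere of dimension $J-2$. So there are such vectors $u_1,\dots,u_L$ with $u_i^\top u_j\le1-2\omega$ for $i\ne j$, where $\omega\le\frac12$ and $\omega=\Omega(L^{-2/(J-2)})$.

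Put $u_0=0$ and $\theta^{(i)}=(\mathbf 1+u_i)/J\in\Theta$. Let the prior give mass $1-\alpha$ to $\theta^{(0)}$ and mass $\alpha/L$ to each other $\theta^{(i)}$. Let $Y$ consist of
$$y_0=\tfrac12\mathbf 1,\qquad y_i=\tfrac12\mathbf 1+\tfrac14\Big(u_i-\frac{1-\omega}{J}\mathbf 1\Big),\quad i=1,\dots,L.$$
These vectors lie in $[0,1]^J$, and they are the attribute vectors of a MILP whose binary variables sum to one. For $i\ge1$ and $j\ge0$,
$$\theta^{(j)\top}(y_i-y_0)=\frac{u_j^\top u_i-(1-\omega)}{4J}.$$
This equals $\omega/(4J)$ if $j=i$ and is negative otherwise.

Lemma 5 applies with $A=A'=\{\theta^{(1)},\dots,\theta^{(L)}\}$ and $\rho=\alpha/L$. It shows that $R_T=\omega/(4J)$ with probability at least $\frac34\alpha-\frac14\alpha$. Therefore
$$\mathbb E[R_T]\ge\frac{\alpha\omega}{8J}=\Omega\Big(T^{-\frac1M-(1-\frac1M)\frac2{J-2}}\Big).\qquad∎$$
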